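# A Broyden Trust Region Method with Optimal Dimension-Free Complexity for Regular Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

Abstract—**We study a trust region method for a square system $F(x)=0$ that uses only values of $F$, the classical Broyden update and an occasional restart. The initial point and matrix are arbitrary, and nothing is assumed about the later matrices. If $F$ is continuously differentiable with a bounded level set, the gradient of $\|F\|^2$ tends to zero along a subsequence. If the Jacobian has a uniformly bounded inverse on the level set and is Lipschitz around it in a Schatten $p$-norm, $2\le p<\infty$, the iterates converge Q-superlinearly to a solution, with an explicit global bound. For suitably scaled parameters the initial phase costs $O((1+\sigma+h)^p)$ evaluations, where $\sigma$ measures the initial matrix error and $h$ is the Kantorovich quantity in that norm. For $h\ge1$ and small residuals, we prove a matching lower bound for all deterministic methods based on values of $F$, in dimensions large compared with the number of evaluations. It holds even when the initial Jacobian is known exactly.**

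Index Terms—**Broyden update, trust region, nonlinear equations, evaluation complexity, lower bounds.**

## I. Introduction

We are concerned with the system

$$F(x)=0, \tag{1.1}$$

where $F:R^n\to R^n$ is continuously differentiable and its Jacobian $J$ is not available. We write $F_k=F(x_k)$, $J_k=J(x_k)$ and $\Omega=\{x:\|F(x)\|\le\|F_0\|\}$. The symbol $\|\cdot\|$ stands for the Euclidean and spectral norms. The Schatten norm $\|A\|_{S_p}$ is the $\ell_p$ norm of the singular values of $A$, so $p=2$ gives the Frobenius norm.

Broyden's method [1] uses the model $F_k+B_kd$ and the update

$$B_{k+1}=B_k+\frac{(y_k-B_kd_k)d_k^T}{d_k^Td_k},\qquad y_k=F(x_k+d_k)-F_k. \tag{1.2}$$

Zeng and Fu [21] combine (1.2) with the subproblem

$$\min\|F_k+B_kd\|\quad\text{subject to}\quad\|d\|\le\Delta_k. \tag{1.3}$$

They obtain $\liminf\|B_k^TF_k\|=0$ when $\Omega$ is bounded, $F$ is twice differentiable, the $B_k$ are bounded and

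$$\|(J_k-B_k)^TF_k\|=O(\|d_k\|). \tag{1.4}$$

For superlinear convergence they also assume that $J$ is Lipschitz, that $x_k$ tends to a solution $x^*$, and that the Dennis–Moré condition holds. Their proof uses the nonsingularity of $J(x^*)$. Several of these hypotheses concern the run rather than the problem, and they cannot simply be deleted. For $F(x)=x$, $x_0=1$ and $B_0=-1$, their algorithm never accepts a step.

Qualitative results under other hypotheses are classical. Powell's hybrid method [19], analysed further by Moré and Trangenstein [14], relies on special iterations that keep the steps independent. Griewank [6] and Li and Fukushima [11] obtain global and superlinear convergence on regular problems by line searches.

Quantitative results are more restricted. Gay's $2n$-step quadratic rate [4], Griewank's rates in Hilbert space [7], and the explicit rate $(C/\sqrt k)^k$ of Lin, Ye and Zhang [12] are local. The global rates of Jiang and Mokhtari [8] require monotonicity and use another update.

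If $\|J^{-1}\|\le1/\mu$ and $J$ is $L$-Lipschitz, a damped Newton method reaches its region of fast convergence after $O(1+L\|F_0\|/\mu^2)$ Jacobians [18]. With finite differences each of these costs $n$ evaluations. Yudin and Gasnikov [20] recently gave lower bounds for Gauss–Newton methods, with hard instances built from a single equation.

Our aim is to determine the global cost of solving a regular square system from values of $F$. Let $L$ be a Lipschitz constant of $J$ in $\|\cdot\|_{S_p}$, $2\le p<\infty$, and put

$$\sigma=\frac{\|B_0-J_0\|_{S_p}}{\mu},\qquad h=\frac{L\|F_0\|}{\mu^2},\qquad K=(\sigma+h)^p. \tag{1.5}$$

We modify the algorithm of [21] and prove three results.

1. If $F$ is $C^1$ and $\Omega$ is bounded, then $\liminf\|J_k^TF_k\|=0$ (Theorem 3.1).

2. If $\|J^{-1}\|\le1/\mu$ on $\Omega$ and $J$ is Lipschitz around $\Omega$, the iterates converge Q-superlinearly, with an explicit global bound. Convergence of $x_k$, boundedness of $B_k$ and the Dennis–Moré condition become conclusions, and (1.4) is not needed (Theorem 3.2).

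3. Let the bounds on $J$ hold on $R^n$, and let $h\ge1$ and $0<\varepsilon\le1/4$. In the worst case over all dimensions, the best deterministic method needs
$$\Theta\left(K+\frac{\log(1/\varepsilon)}{\log\big(2+K^{-1}\log(1/\varepsilon)\big)}\right) \tag{1.6}$$
evaluations to reach $\|F\|\le\varepsilon\mu^2/L$. The constants depend only on $p$. Our method, with suitably scaled parameters, attains (1.6) (Theorems 4.1 and 4.2).

The third result is the main one. For $p=2$ and $B_0=J_0$, it says that the initial phase costs $\Theta(h^2)$ values of $F$, against $O(h)$ Jacobians. We know of no earlier result giving either the upper or the lower bound in $h$.

## II. New trust region method

For a trial step $d_k$, define the actual reduction, the predicted reduction and the model error by

$$Ared_k=\|F_k\|-\|F(x_k+d_k)\|,\qquad Pred_k=\|F_k\|-\|F_k+B_kd_k\|,\qquad r_k=y_k-B_kd_k.$$

We call $d_k$ *full* if $\|d_k\|\le\Delta_k$ and $F_k+B_kd_k=0$. We call it *truncated* if it is not full, $\|d_k\|=\Delta_k$, and

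$$Pred_k\ge\tfrac12\|B_kd_k\|. \tag{2.1}$$

Full steps also satisfy (2.1). One of the two kinds always exists. If $B_k$ is nonsingular, take $-B_k^{-1}F_k$, shortened to length $\Delta_k$ if necessary. Otherwise take a null vector of $B_k$ of length $\Delta_k$. An exact or dogleg solution of (1.3) may be used whenever it is full or truncated.

**Algorithm 1**

**Step 0** Choose any $x_0$, any $n\times n$ matrix $B_0$, and $\Delta_0,\gamma>0$. Put $k=0$.

**Step 1** Stop if $F_k=0$.

**Step 2** Choose a full or truncated step $d_k$ and evaluate $F(x_k+d_k)$.

**Step 3** The iteration *succeeds* if

$$\|r_k\|+\gamma\|d_k\|^2\le\tfrac12Pred_k. \tag{2.2}$$

In that case put $x_{k+1}=x_k+d_k$, with $\Delta_{k+1}=\Delta_k$ for a full step and $\Delta_{k+1}=2\Delta_k$ for a truncated one. Otherwise the iteration *fails*: put $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/2$.

**Step 4** In both cases compute $B_{k+1}$ from (1.2).

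**Step 5** (Restart) If this iteration is failure number $i\cdot n$ for an integer $i\ge1$, replace $x_{k+1}$ by a point of least residual among $x_k$ and $x_k\pm(\Delta_0/i)e_j$, $1\le j\le n$. Then replace $B_{k+1}$ by the forward difference Jacobian at $x_{k+1}$ with increment $\Delta_k/\sqrt n$.

**Step 6** Increase $k$ by one and return to Step 1.

An iteration costs one evaluation, and a restart costs $3n$ more. Updating after rejected steps goes back to Powell [19], and difference restarts after failures are used in MINPACK [13]. The quadratic term in (2.2) follows [11], and Step 5 contains a standard coordinate search [10]. The test (2.2) bounds the whole vector $r_k$. This lets us charge the length of a step to the decrease of the residual.

## III. Convergence analysis

We assume that the algorithm does not stop, since otherwise it has found a solution. All the counts below also apply up to a stopping index.

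### A. Global convergence

**Lemma 3.1** At a successful iteration,

$$Ared_k\ge\gamma\|d_k\|^2,\qquad\|y_k\|\le5\,Ared_k.$$

If the step is also full, then $\|F_{k+1}\|=\|r_k\|\le\frac12\|F_k\|$.

**Proof** Since $F(x_k+d_k)=F_k+B_kd_k+r_k$, condition (2.2) gives

$$Ared_k\ge Pred_k-\|r_k\|\ge\tfrac12Pred_k+\gamma\|d_k\|^2.$$

By (2.1) and (2.2), $\|y_k\|\le\|B_kd_k\|+\|r_k\|\le\frac52Pred_k\le5Ared_k$. For a full step, $F_{k+1}=r_k$ and $Pred_k=\|F_k\|$. ∎

Thus $\|F_k\|$ never increases and $x_k\in\Omega$. The radius is doubled only when $\gamma\Delta_k^2\le\|F_0\|$, so

$$\Delta_k\le\bar\Delta:=\max\{\Delta_0,\,2\sqrt{\|F_0\|/\gamma}\}.$$

Let $\Omega_1$ be the set of points within distance $\bar\Delta$ of $\Omega$.

**Theorem 3.1** If $F$ is continuously differentiable and $\Omega$ is bounded, then $\liminf_{k\to\infty}\|J_k^TF_k\|=0$.

**Proof** Suppose there are finitely many failures. Then $\Delta_k$ is bounded away from zero, so by Lemma 3.1 there are finitely many truncated successes. Every later iteration at least halves the residual. Hence $F_k\to0$, while $J_k$ is bounded.

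Suppose there are infinitely many failures, and hence infinitely many restarts. Put $f=\frac12\|F\|^2$, and assume $\|\nabla f(x_k)\|\ge\delta>0$ for all large $k$. Some partial derivative at $x_k$ then has modulus at least $\delta/\sqrt n$. Since $\nabla f$ is uniformly continuous on $\Omega_1$, restart $i$ lowers $f$ by at least $\delta\Delta_0/(2i\sqrt n)$ for all large $i$. These amounts have an infinite sum, which contradicts $f\ge0$. ∎

### B. Superlinear convergence

The remaining results of this section use the following hypotheses. Boundedness of $\Omega$ is no longer needed.

**Assumption 3.1** There are $p\in[2,\infty)$, $L\ge\gamma$ and $\mu>0$ such that

(1) $\|J(x)-J(z)\|_{S_p}\le L\|x-z\|$ for $x,z\in\Omega_1$;

(2) $J(x)$ is nonsingular and $\|J(x)^{-1}\|\le1/\mu$ for $x\in\Omega$.

The condition $L\ge\gamma$ can be met by enlarging $L$. The assumption holds for every $p$ if $F$ is $C^2$, $\Omega$ is bounded and $J$ is nonsingular on $\Omega$.

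Put $\kappa=10$ if (2) holds on all of $R^n$, and $\kappa=\max\{10,L/\gamma\}$ otherwise. With $\sigma,h$ as in (1.5), define

$$\tau=5\kappa h+\frac{3L\Delta_0}{\mu},\qquad\omega=\sigma+\tau,\qquad a_k=\frac{\|r_k\|}{\|d_k\|}.$$

Assumption 3.1 is in force in Lemmas 3.2–3.4. It gives

$$\|y_k\|\ge\big(\mu-\tfrac L2\|d_k\|\big)\|d_k\|. \tag{3.1}$$

**Lemma 3.2** A successful step satisfies $\|d_k\|\le\kappa\,Ared_k/\mu$. Moreover,

$$S:=\sum_{\text{successes}}\|d_k\|+\sum_{\text{failures}}\Delta_k\le2\Delta_0+\frac{3\kappa\|F_0\|}{\mu}. \tag{3.2}$$

**Proof** Suppose (2) holds on $R^n$. By Hadamard's theorem [17, 5.3.10], a $C^1$ map of $R^n$ with uniformly bounded inverse Jacobian is a homeomorphism onto $R^n$. Its inverse is then $(1/\mu)$-Lipschitz, so $\mu\|d_k\|\le\|y_k\|\le5Ared_k$.

In general, if $\|d_k\|\le\mu/L$, then (3.1) gives $\mu\|d_k\|\le2\|y_k\|\le10Ared_k$. If $\|d_k\|>\mu/L$, then $Ared_k\ge\gamma\|d_k\|^2\ge(\gamma/L)\mu\|d_k\|$. This proves the first claim, and the first sum in (3.2) is therefore at most $\kappa\|F_0\|/\mu$.

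A success increases the radius by at most $\|d_k\|$, and a failure decreases it by $\Delta_k/2$. The radius stays positive, so the second sum is at most $2\Delta_0+2\kappa\|F_0\|/\mu$. ∎

The restarts divide the iterations into consecutive *periods* $I_0,I_1,\dots$. If $k_i$ is the first index of $I_i$, put

$$\omega_i=\frac1\mu\Big(\|B_{k_i}-J_{k_i}\|_{S_p}+L\sum_{k\in I_i}\|d_k\|\Big).$$

After a restart at iteration $k$, each column of $B_{k+1}-J_{k+1}$ has norm at most $L\Delta_k/(2\sqrt n)$. The Frobenius norm of this matrix, and hence its $S_p$ norm, is at most $L\Delta_k/2$. Restarts occur only at failures, and $\frac32LS/\mu\le\tau$ by (3.2). Therefore

$$\sum_{i\ge0}\omega_i\le\omega,\qquad\sum_{i\ge1}\omega_i\le\tau. \tag{3.3}$$

The next lemma is a Schatten norm form of the bounded deterioration argument of Broyden, Dennis and Moré [2]. Singular values of the matrix error are used in a related way in [7].

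**Lemma 3.3** For every period, $\sum_{k\in I_i}a_k^p\le(\mu\omega_i)^p$. Also $\|B_k-J_k\|_{S_p}\le\mu\omega_i$ for $k\in I_i$.

**Proof** In this proof $x_{k+1}$ and $B_{k+1}$ denote the values before Step 5. Put

$$\bar J=\int_0^1J(x_k+td_k)\,dt,\qquad E=B_k-\bar J,\qquad E_+=B_{k+1}-\bar J,\qquad u=d_k/\|d_k\|.$$

Since $y_k=\bar Jd_k$, we have $a_k=\|Eu\|$ and $E_+=E(I-uu^T)$. Hence

$$EE^T=E_+E_+^T+(Eu)(Eu)^T.$$

Let $\lambda_j^+$ and $\lambda_j$ be the ordered eigenvalues of $E_+E_+^T$ and $EE^T$. By interlacing, the intervals $[\lambda_j^+,\lambda_j]\subset[0,\infty)$ have disjoint interiors. Taking traces shows that their total length is $a_k^2$. The function $\frac p2t^{p/2-1}$ is nondecreasing, so its integral over these intervals is at least its integral over $[0,a_k^2]$. That is,

$$\|E_+\|_{S_p}^p+a_k^p\le\|E\|_{S_p}^p. \tag{3.4}$$

Both $J_k$ and $J_{k+1}$ lie within $L\|d_k\|/2$ of $\bar J$ in the $S_p$ norm. Define

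$$T_k=\Big(\|B_k-J_k\|_{S_p}^p+\sum_{j=k_i}^{k-1}a_j^p\Big)^{1/p}.$$

For $b\ge0$, the function $t\mapsto(t^p+b)^{1/p}$ is nondecreasing and 1-Lipschitz on $[0,\infty)$. Passing from $J_{k+1}$ to $\bar J$, applying (3.4), and passing from $\bar J$ to $J_k$, we obtain $T_{k+1}\le T_k+L\|d_k\|$. Summation proves both claims. ∎

**Lemma 3.4** The total number of failures is at most

$$U:=\min\{2(10\omega)^p,\ 2n+15n^{1-1/p}\tau\}.$$

The total number of truncated successes is at most $U+\nu$, where

$$\nu=\max\Big\{0,\ \log_2\frac{2\kappa\|F_0\|}{\mu\Delta_0}\Big\}.$$

**Proof** Suppose $a_k\le\mu/10$ and $L\|d_k\|\le\mu/10$. By (3.1), $\|B_kd_k\|\ge\|y_k\|-\|r_k\|\ge0.85\mu\|d_k\|$. Using $\gamma\le L$ and (2.1), we get

$$\|r_k\|+\gamma\|d_k\|^2\le0.2\mu\|d_k\|\le\tfrac14\|B_kd_k\|\le\tfrac12Pred_k.$$

Thus every failure has $a_k>\mu/10$ or $L\|d_k\|>\mu/10$.

Over $I_i$, both $\sum a_k^p$ and $\sum(L\|d_k\|)^p$ are at most $(\mu\omega_i)^p$. Hence $I_i$ contains at most $2(10\omega_i)^p$ failures. With (3.3) this gives the first bound in $U$.

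A period that ends in a restart contains exactly $n$ failures, so it has $\omega_i\ge(n/2)^{1/p}/10\ge n^{1/p}/15$. By (3.3), at most $15\tau n^{-1/p}$ such periods have $i\ge1$. The first and last periods contain at most $2n$ failures together. This gives the second bound.

Finally, let iteration $k$ be the $v$th truncated success. Then

$$2^{v-1-U}\Delta_0\le\Delta_k=\|d_k\|\le\kappa\|F_0\|/\mu,$$

so $v\le U+\nu$. ∎

**Theorem 3.2** Let Assumption 3.1 hold. For every integer $m\ge1$, Algorithm 1 uses at most $1+5U+\nu+m$ evaluations to reach an iterate with

$$\|F_k\|\le\min\Big\{\frac12,\ \frac{\kappa\omega}{m^{1/p}}\Big\}^m\|F_0\|. \tag{3.5}$$

The iterates converge Q-superlinearly to a solution $x^*$ of (1.1). The matrices $B_k$ are bounded, and $\|(B_k-J(x^*))d_k\|/\|d_k\|\to0$.

**Proof** By Lemma 3.4, all but at most $2U+\nu$ iterations are full successes. The restarts cost at most $3U$ evaluations, and $F_0$ costs one. So the $m$th full success occurs within the stated budget.

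At a full success, Lemmas 3.1 and 3.2 give

$$\|F_{k+1}\|=a_k\|d_k\|\le\min\{\tfrac12,\ \kappa a_k/\mu\}\|F_k\|. \tag{3.6}$$

Lemma 3.3 and (3.3) give $\sum_ka_k^p\le(\mu\omega)^p$. By the inequality of arithmetic and geometric means, a product of $m$ terms $a_k$ with distinct indices is at most $(\mu\omega m^{-1/p})^m$. Since the residual never increases, (3.5) follows.

For all large $k$ the iteration is a full success and $\|x_{k+1}-x_k\|\le\kappa(\|F_k\|-\|F_{k+1}\|)/\mu$. Hence $x_k$ tends to a zero $x^*$, and $\|x_k-x^*\|\le\kappa\|F_k\|/\mu$ for large $k$. Since $a_k\to0$, (3.6) yields

$$\|x_{k+1}-x^*\|\le(\kappa/\mu)^2a_k\|F_k\|=o(\|x_k-x^*\|).$$

Lemma 3.3 bounds $B_k$. Finally, $(B_k-J(x^*))d_k=y_k-J(x^*)d_k-r_k=o(\|d_k\|)$. ∎

**Remark 3.1** With $\kappa=\max\{10,L/\gamma\}$, Assumption 3.1(2) is used only at the iterates, and the argument can begin at any index. Thus Assumption 3.1(1) and convergence of $x_k$ to a point with nonsingular Jacobian already imply Q-superlinear convergence to a zero. This covers the setting of the superlinear theorem in [21].

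**Remark 3.2** If Step 5 is omitted, there is a single period, and Theorem 3.2 holds with $U=2(10\omega)^p$. Restarts serve only Theorem 3.1 and the second bound in $U$.

**Remark 3.3** For $\gamma=L$ and $\Delta_0=\mu/L$,

$$U=O\big(\min\{(1+\sigma+h)^p,\ n+n^{1-1/p}h\}\big).$$

A spectral Lipschitz constant $L_\infty$ allows $L=n^{1/p}L_\infty$. This recovers the bound $O(n(1+L_\infty\|F_0\|/\mu^2))$ for the initial phase of the difference Newton method. The gain can be large. For $F(x)=Ax+(g_1(x_1),\dots,g_n(x_n))^T$ with Lipschitz $g_j'$, the global Frobenius and spectral Lipschitz constants coincide, so the term $nh$ becomes $\sqrt n\,h$.

## IV. Worst-case problems

Replacing $F$ by $(L/\mu^2)F(\mu x/L)$ and $B_0$ by $B_0/\mu$ reduces matters to $\mu=L=1$. Fix $p\in[2,\infty)$, $\sigma\ge0$ and $h\ge1$. Let $\mathcal P_p(\sigma,h)$ consist of all triples $(F,x_0,B_0)$, in all dimensions, such that

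$$\|J(x)^{-1}\|\le1,\qquad\|J(x)-J(z)\|_{S_p}\le\|x-z\|\qquad(x,z\in R^n), \tag{4.1}$$

$$\|B_0-J(x_0)\|_{S_p}\le\sigma,\qquad\|F(x_0)\|\le h. \tag{4.2}$$

A *deterministic method with $N$ evaluations* receives $n,x_0,B_0$ and the class parameters. It evaluates $F$ at $z_1,\dots,z_N$ and returns $z_{N+1}$. Each $z_j$ is an arbitrary function of the input and the earlier values.

Shift matrices are the standard hard examples for linear systems [15], and we hide them by the resisting oracle technique [3, 16]. The difficulty is the case $B_0=J(x_0)$. There the Jacobian must pass from a known matrix to a hard one, remain well conditioned, and reveal only one new direction per evaluation everywhere on the way. We achieve this with orthogonal Hessenberg matrices, written as products of rotations as in [5], and an angle that depends on the radius, as in the spiral maps of [9].

Let $u_1,\dots,u_{N+1}$ be orthonormal in $R^n$. For $\theta\in[0,\pi/2)$ write $c=\cos\theta$ and $s=\sin\theta$. Let $G_j$ be the rotation with

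$$G_ju_j=cu_j+su_{j+1},\qquad G_ju_{j+1}=-su_j+cu_{j+1}$$

that fixes the orthogonal complement of these two vectors. Put

$$Q(\theta)=G_1G_2\cdots G_N,\qquad Z=\sum_{j=1}^Nu_ju_{j+1}^T.$$

**Lemma 4.1** We have $u_1^TQu_{N+1}=(-s)^N$. The derivatives in $\theta$ satisfy

$$\|Q'\|\le\frac6c,\qquad\|Q''\|\le\frac{52}{c^2},\qquad\|Q'\|_{S_p}\le\frac6c(Nc^2)^{1/p}.$$

**Proof** Put $v_j=G_1\cdots G_{j-1}u_j$. These are unit vectors with $v_1=u_1$ and $v_{j+1}=cu_{j+1}-sv_j$. Since $Qu_{N+1}=v_{N+1}$, the first claim follows.

We have $G_j'G_j^T=u_{j+1}u_j^T-u_ju_{j+1}^T$, and $G_1\cdots G_{j-1}$ fixes $u_{j+1}$. The product rule therefore gives

$$Q'=(V^T-V)Q,\qquad V=\sum_{j=1}^Nv_ju_{j+1}^T.$$

The recurrence for $v_j$ is equivalent to

$$V(I+sZ)=cZ+(1-c)u_1u_2^T. \tag{4.3}$$

The Neumann series gives

$$\|(I+sZ)^{-1}\|\le\frac1{1-s}\le\frac2{c^2},\qquad\|u_2^T(I+sZ)^{-1}\|\le\Big(\sum_{j\ge0}s^{2j}\Big)^{1/2}=\frac1c.$$

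Thus $\|V\|\le3/c$ and $\|Q'\|\le6/c$.

Differentiating (4.3) yields $V'(I+sZ)=-cVZ-s(Z-u_1u_2^T)$, so $\|V'\|\le8/c^2$. Hence $\|Q''\|\le2\|V'\|+4\|V\|^2\le52/c^2$.

Finally, $\|V\|_{S_2}=\sqrt N$, and so

$$\|Q'\|_{S_p}^p\le\|Q'\|_{S_2}^2\|Q'\|^{p-2}\le4N(6/c)^{p-2}\le(6/c)^pNc^2.\qquad∎$$

**Lemma 4.2** Let $R=10N^{1/p}$. There is a smooth radial function $\theta:R^n\to[0,\pi/2)$, independent of the $u_j$, such that $H(x)=Q(\theta(x))x$ has the following properties. The constant $M\ge1$ depends only on $p$.

(a) $\|H'(x)^{-1}\|\le M$ and $\|H'(x)-H'(z)\|_{S_p}\le M\|x-z\|$ for all $x,z$.

(b) $H(x)=x$ and $H'(x)=I$ for $\|x\|\ge R$.

(c) $\sin^N\theta(x)\ge1/\sqrt2$ for $\|x\|\le2$.

**Proof** Fix a smooth function $\psi$ on $[0,\infty)$ with $\min\{t,1\}\le\psi(t)\le\min\{2t,1\}$. Define

$$\rho=\sqrt{1+\|x\|^2},\qquad\xi=(\rho/R)^{p/2},\qquad\theta(x)=\tfrac\pi2\big(1-\psi(\xi)\big).$$

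Then (b) holds. Since $c=\sin(\frac\pi2\psi(\xi))$, we have $\min\{\xi,1\}\le c\le\pi\xi$. Consequently

$$Nc^2\le\pi^2(\rho/10)^p. \tag{4.4}$$

For $\|x\|\le2$ this is at most $\pi^2/20<1/2$. Then $s^{2N}\ge1-Nc^2\ge1/2$, which proves (c).

Below, $C$ denotes constants depending only on $p$. We have $\|\nabla\xi\|\le C\xi/\rho$ and $\|\nabla^2\xi\|\le C\xi/\rho^2$. The derivatives of $\theta$ vanish where $\xi\ge1$, and $\xi\le c$ elsewhere. Hence

$$\|\nabla\theta\|\le Cc/\rho,\qquad\|\nabla^2\theta\|\le Cc/\rho^2. \tag{4.5}$$

Now $H'=Q(I+a\nabla\theta^T)$, where $a=Q^TQ'x$. The matrix $Q^TQ'$ is skew-symmetric and $\nabla\theta$ is parallel to $x$, so $\nabla\theta^Ta=0$. It follows that

$$H'^{-1}=(I-a\nabla\theta^T)Q^T.$$

By Lemma 4.1 and (4.5), $\|a\|\|\nabla\theta\|\le C$. This bounds the inverse.

The derivative of $H'$ along a unit vector $v$ is

$$(\nabla\theta^Tv)Q'+Q'v\,\nabla\theta^T+(\nabla\theta^Tv)Q''x\,\nabla\theta^T+Q'x\,(\nabla^2\theta\,v)^T.$$

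By Lemma 4.1, (4.4) and (4.5), the first term has $S_p$ norm at most $C(Nc^2)^{1/p}/\rho\le C$. Each other term has rank at most one and norm at most $C/\rho\le C$. Integration along segments completes the proof of (a). ∎

**Theorem 4.1** Let $2\le p<\infty$. There is $c_p>0$ with the following property. For all $\sigma\ge0$, $h\ge1$, $N\ge1$ and $n\ge2N+2$, and for every deterministic method with $N$ evaluations, some $n$-dimensional problem in $\mathcal P_p(\sigma,h)$ with $F\in C^\infty$ has

$$\|F(z_{N+1})\|\ge\frac12\min\Big\{1,\ \frac{c_p(\sigma+h)}{N^{1/p}}\Big\}^N. \tag{4.6}$$

**Proof** Put $b=\max\{\sigma,h\}$. We first construct problems for which every $x\perp u_{N+1}$ has a residual at least as large as the right side of (4.6). We then choose the $u_j$.

*Case 1: $b\ge11M^3N^{1/p}$.* With $H$ and $R$ from Lemma 4.2, take

$$F(x)=M^3H(x/M^2)-u_1,\qquad B_0=MI.$$

Property (a) gives (4.1), and (b) gives $J(x)=B_0$ for $\|x\|\ge M^2R$.

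If $h=b$, fix $x_0$ of norm $M^2R$. Then $J_0=B_0$ and $\|F_0\|\le M^3R+1\le h$. Otherwise take $x_0=0$. Then $\|F_0\|=1\le h$, and (4.1) gives $\|B_0-J_0\|_{S_p}\le M^2R\le\sigma$. So (4.2) holds.

Let $x\perp u_{N+1}$. If $\|x\|\ge2M^2$, then $\|F(x)\|\ge M\|x\|-1\ge1$. Otherwise put $Q=Q(\theta(x/M^2))$. Lemma 4.1 and property (c) give

$$\|F(x)\|=\|Mx-Q^Tu_1\|\ge|u_{N+1}^TQ^Tu_1|\ge1/\sqrt2.$$

*Case 2: $b<11M^3N^{1/p}$.* Let $\zeta:R^n\to[0,1]$ be a smooth radial function with a fixed profile, equal to $1$ for $\|x\|\le1/2$ and to $0$ for $\|x\|\ge1$, with $\|\nabla\zeta\|\le3$. Put $R_1=b/4$ and $w=c_0bN^{-1/p}$, where $0<c_0\le1/(88M^3)$. Then $w\le1/8$. Take

$$F(x)=2x+2w\,\zeta(x/R_1)Z^Tx-\tfrac18u_1,\qquad B_0=2I.$$

We have $\|J-2I\|\le8w\le1$, so $\|J^{-1}\|\le1$. The derivative of $J$ along a unit vector $v$ is

$$\frac{2w}{R_1}\Big[(\nabla\zeta^Tv)Z^T+Z^Tv\,\nabla\zeta^T+Z^T\frac{x}{R_1}(\nabla^2\zeta\,v)^T\Big],$$

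with the derivatives of $\zeta$ taken at $x/R_1$. Since $\|Z\|_{S_p}=N^{1/p}$, its $S_p$ norm is at most $CwN^{1/p}/R_1=4Cc_0$ for an absolute constant $C$. We fix $c_0$ so small that this is at most one. Then (4.1) holds, and $J(x)=B_0$ for $\|x\|\ge R_1$.

If $h=b$, fix $x_0$ of norm $R_1$. Then $J_0=B_0$ and $\|F_0\|\le h/2+1/8\le h$. Otherwise take $x_0=0$. Then $\|F_0\|=1/8$ and $\|B_0-J_0\|_{S_p}\le R_1\le\sigma$. So (4.2) holds.

Let $x\perp u_{N+1}$. If $\|x\|\ge R_1/2$, then $\|x\|\ge1/8$ and $\|F(x)\|\ge\frac74\|x\|-\frac18\ge\frac3{32}$. Otherwise $\zeta(x/R_1)=1$, and

$$\big|u_{N+1}^T(I+wZ^T)^{-1}F(x)\big|=w^N/8,\qquad\|(I+wZ^T)^{-1}\|\le8/7.$$

In either event $\|F(x)\|\ge w^N/12\ge(w/12)^N$. Since $b\ge(\sigma+h)/2$, this suffices with $c_p=c_0/24$.

*Choice of the vectors.* In both cases $x_0$ and $B_0$ do not depend on the $u_j$. If $x$ is orthogonal to $u_j,\dots,u_{N+1}$, then

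$$Qx=G_1\cdots G_{j-1}x,\qquad Z^Tx=\sum_{i<j}(u_i^Tx)u_{i+1}.$$

So $F(x)$ is determined by $x$ and $u_1,\dots,u_j$.

Now run the method. When it produces $z_j$, choose a unit vector $u_j$ orthogonal to $z_1,\dots,z_j$ and to $u_1,\dots,u_{j-1}$. This is possible for $j\le N+1$, because $n\ge2N+2$. For $j\le N$, answer with the value determined by $z_j$ and $u_1,\dots,u_j$. All later $u_i$ are orthogonal to $z_j$, so this answer is the value of the final map $F$. The output satisfies $z_{N+1}\perp u_{N+1}$, which gives (4.6). ∎

**Theorem 4.2** Let $2\le p<\infty$, $\sigma\ge0$, $h\ge1$ and $K=(\sigma+h)^p$. There is $C_p\ge1$, depending only on $p$, such that on $\mathcal P_p(\sigma,h)$, Algorithm 1 with $\gamma=\Delta_0=1$ and $N\ge C_pK$ evaluations reaches

$$\|F_k\|\le\Big(\frac{C_p(\sigma+h)}{N^{1/p}}\Big)^N. \tag{4.7}$$

For $0<\varepsilon\le1/4$, the least number $N\ge1$ of evaluations with which a deterministic method can guarantee $\|F\|\le\varepsilon$ on $\mathcal P_p(\sigma,h)$ has the order (1.6), with constants depending only on $p$. Algorithm 1 attains this order.

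**Proof** In Theorem 3.2 we have $\kappa=10$, $\omega\le53(\sigma+h)$ and $\nu\le\log_2(20h)$. Thus $N_1=\lceil1+5U+\nu\rceil\le C'K$, where $C'\ge1$ depends only on $p$.

Let $N\ge2C'K$, $m=N-N_1\ge N/2$ and $t=(K/N)^{1/p}\le1$. By (3.5),

$$\|F_k\|\le h(750t)^m\le h\,750^N\,t^N\,t^{-N_1}.$$

Here $h\le N\le2^N$ and $t^{-N_1}\le(N/K)^{C'K}\le e^{C'N}$. This proves (4.7).

Put $q=K^{-1}\log(1/\varepsilon)$, $y=N/K$ and $g(q)=1+q/\log(2+q)$. The expression in (1.6) is $Kg(q)$.

By (4.7), $N$ evaluations suffice if $y\ge C_p$ and $y\log(y/C_p^p)\ge pq$. Since $g(q)\ge\frac12\sqrt{2+q}$, both conditions hold when $y\ge\max\{2C_p^p,2p\}\,g(q)$.

Conversely, suppose $N$ evaluations suffice for some method. Since $2\varepsilon\le\sqrt\varepsilon<1$, inequality (4.6) gives

$$y>c_p^p,\qquad y\log(y/c_p^p)\ge pq/2.$$

If $y\le2+q$, the logarithm is at most a constant times $\log(2+q)$. Hence $y$ is at least a constant times $q/\log(2+q)$. The same conclusion is immediate if $y>2+q$. Together with $y>c_p^p$, this bounds $y$ below by a constant times $g(q)$. ∎

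**Remark 4.1** Algorithm 1 does not use $p$, and its parameters need little tuning. The same proof works for all $\gamma\in(0,1]$ and $\Delta_0\in[2^{-K},h]$.

**Remark 4.2** Theorem 4.1 also holds, for $n\ge3N+2$, if each query $(z_j,w_j)$ returns both $F(z_j)$ and $J(z_j)w_j$. One chooses $u_j$ orthogonal to the directions submitted so far as well. Then $u_1,\dots,u_j$ determine $F$ on the whole line through $z_j$ in the direction $w_j$. The bound therefore covers deterministic Newton–Krylov methods that use no transposed products.

**Remark 4.3** The class defined by (4.1) and (4.2) with the spectral norm contains $\mathcal P_p(\sigma,h)$ for every $p$. It therefore admits no deterministic dimension-free bound that is polynomial in $h$, even for $\sigma=0$ and $\varepsilon=1/4$.

## V. Conclusions

A trust region method based on Broyden's update converges globally and superlinearly on regular problems with a Lipschitz Jacobian, with no hypothesis on the matrices that it generates. For each $p\in[2,\infty)$, its evaluation count on $\mathcal P_p(\sigma,h)$, $h\ge1$, for residuals at most $1/4$, is optimal among deterministic methods up to a factor depending on $p$.

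This optimality concerns bounds that are uniform in the dimension. We do not claim it for randomized methods, or when the number of evaluations exceeds about $n/2$. In fixed dimension, faster asymptotic rates are known [4]. The results are theoretical, and no numerical experiments are reported.
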